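# Causal Matrix Completion under Selection on Realized Outcomes via Determinantal Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic Nearest Neighbors (SNN) and its multi-treatment version MSNN estimate individual counterfactuals when treatment is selected on latent factors alone. This assumption fails once the assigner sees part of the outcome noise. We show that when treatment levels share their row factors, the noise need only be centered after weighting and pooling over levels. No external instrument or fitted selection model is used.

With known weights there is an exact dichotomy. If the propensities of the levels satisfy a linear relation with finite-rank coefficients, some low-rank model is not identified. Otherwise, at every fixed rank, a near-linear-time estimator has entry-wise error $O_p(m^{-1/2}+n^{-1/2})$ on an $m\times n$ matrix, even if the assignment is computed from the whole noise matrix. This case includes softmax selection on realized outcomes, and an extension to unknown weights covers the two-level Gaussian Roy model. We also prove asymptotic normality and, under a richness condition, show that the optimal error for a level of frequency $p$ is $1/(p\sqrt m)+1/\sqrt n$.

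## 1. Introduction

Causal matrix completion predicts what a unit would have experienced under a treatment it did not receive. It suits observational data because the assignment may depend on unobserved traits of units and items (Athey et al., 2021; Agarwal et al., 2023). Luo and Zhang (2026) consider several exposure levels with common row factors. Their MSNN estimator builds anchors from columns at different levels, and can therefore serve levels with little data.

These methods assume *selection on latent factors*: given the factors, the noise has mean zero whatever the assignment. Agarwal et al. (2026) describe this assumption as untestable, and it is often implausible. A platform raises exposure when it sees a momentary sign of interest, and a worker takes the higher of two wage offers. The outcomes observed at each level are then a biased sample.

We ask whether mixing levels, which Luo and Zhang use to gain data, can also remove this bias. Suppose the assigner sees a shock that affects the outcome at every level. Selection then moves favorable shocks from one level to another, so the biases cancel after pooling. There are two obstacles to using this fact. Conditioning on a treatment pattern, as anchor methods do, destroys the cancellation. And pooling leaves one equation per cell for several unknown means, with both factors and propensities unobserved.

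Our estimator, Determinantal Synthetic Nearest Neighbors (DSNN), eliminates the row factor with a determinant evaluated on each row's own treatment pattern. In that determinant, the noise of a cell is multiplied only by treatments of *other* cells, so the cancellation survives.

The conclusion reverses the usual ranking of designs. Constant or low-rank propensities cannot be protected against selection on noise. Propensities that depend nonlinearly on latent traits often can. Our contributions are as follows.

1. We characterize the designs that identify counterfactuals of every rank under pooled exogeneity with known weights (Theorem 2.7). We also give a simple criterion for analytic selection rules (Theorem 2.8).
2. We prove a finite-sample bound for DSNN that holds for every assignment matrix, and asymptotic normality with an estimated variance (Theorems 4.1 and 4.2).
3. We determine the cost of endogeneity for data-scarce levels. We also show that estimators such as SNN and MSNN, which read one level of the target column, cannot remove the bias (Theorems 4.3 and 4.4).

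## 2. Preliminaries

There are $m$ units, $n$ items and levels $\mathcal L=\{1,\dots,L\}$, where a control condition counts as a level. Cell $(i,j)$ receives $D_{ij}\in\{0\}\cup\mathcal L$, and $0$ means missing. Potential outcomes are $Y_{ij}^{(d)}=A_{ij}^{(d)}+\epsilon_{ij}^{(d)}$. Every quantity evaluated at level $0$ is set to zero. We write $Y_{ij}=Y_{ij}^{(D_{ij})}$ and $\epsilon_{ij}=\epsilon_{ij}^{(D_{ij})}$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The rank $r$ is known. The numbers $r$, $L$ and $B\ge1$ are fixed, and $c$ denotes constants depending only on them. Limits are taken as $\min(m,n)\to\infty$, and $O_p$ constants may depend on the model.

**Problem Statement.** Given $(D,Y)$, estimate $A_{IJ}^{(d)}$ for every $d$, where $(I,J)$ is an independent, uniformly random entry. Under Assumption 2.5 the data are exchangeable, so our asymptotic statements then hold equally for any given entry.

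**Assumption 2.1** (Shared row factors). $A_{ij}^{(d)}=\langle u_i,v_j^{(d)}\rangle$, where $u_i,v_j^{(d)}\in\mathbb R^r$ have norm at most $B$. Each item has weights with $w_j(1)=1$ and $B^{-1}\le|w_j(d)|\le B$.

The *pooled noise* is the matrix $E_{ij}=w_j(D_{ij})\epsilon_{ij}$. We treat both known and unknown weights. Known weights are absorbed into the outcomes, so in that case $w\equiv1$.

**Assumption 2.2** (Latent types). Units and items have unobserved types $(a_i)$ and $(b_j)$, two independent i.i.d. sequences in standard Borel spaces. We have $u_i=u(a_i)$, $v_j^{(d)}=v^{(d)}(b_j)$ and $w_j(d)=w(b_j,d)$. The matrix $\mathbb E[uu^\top]$ is nonsingular, and each $v^{(d)}(b)$ lies in any given proper subspace with probability zero.

**Assumption 2.3** (Pooled exogeneity). $\|E\|=O_p(\sqrt m+\sqrt n)$.

**Justification for Assumption 2.3.** It follows from selection on latent factors with independent sub-Gaussian noise. It also covers
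$$\epsilon_{ij}^{(d)}=f_j(d)\xi_{ij}+\eta_{ij}^{(d)},$$
where the assigner sees the shocks $\xi$ but not $\eta$. Take $w_j(d)=f_j(1)/f_j(d)$. If no cell is missing, then $E_{ij}=f_j(1)\xi_{ij}+w_j(D_{ij})\eta_{ij}^{(D_{ij})}$. The first term does not involve $D$, so the assignment may be any function of the entire matrix $\xi$. Unequal $f_j(d)$ allow selection on idiosyncratic gains.

**Assumption 2.4** (Limiting design). There are measurable $P_d\ge0$ with $\sum_dP_d\le1$ such that
$$\big\|[\mathbf 1\{D_{ij}=d\}-P_d(a_i,b_j)]_{ij}\big\|=o_p(\sqrt{mn}).$$
For unknown weights, the same bound holds for $\epsilon_{ij}\mathbf 1\{D_{ij}=d\}-h_d(a_i,b_j)$, where the kernels $h_d$ are bounded and $\sum_dw(b,d)h_d(a,b)=0$.

Some results use the following special case.

**Assumption 2.5** (Independent cells). Given the types, the pairs $(D_{ij},\epsilon_{ij})$ are independent, with laws depending only on $(a_i,b_j)$. Moreover $\mathbb E[E_{ij}\mid a_i,b_j]=0$ and $\mathbb E[\epsilon_{ij}^4\mid a_i,b_j,D_{ij}]\le B^4$.

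A matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt m+\sqrt n)$ (Latała, 2005). Hence Assumption 2.5 implies Assumptions 2.3 and 2.4, with $P_d$ and $h_d$ the conditional means. Selection on latent factors requires every $h_d$ to vanish. We require only one weighted sum to vanish.

### 2.1 Identification

**Definition 2.6.** A *relation of rank $s$* among bounded kernels $F_1,\dots,F_N$ is an identity
$$\sum_lF_l(a,b)\,\langle x(a),y_l(b)\rangle=0\quad\text{a.e.},$$
where $x,y_l$ are bounded, measurable and $\mathbb R^s$-valued, and some coefficient $\langle x,y_l\rangle$ is not a.e. zero. The family is *irreducible* if it has no relation of any rank.

**Theorem 2.7** (Identification). Let $\hat A$ be the output of Algorithm 1.

(a) Suppose the weights are known and $P=(P_1,\dots,P_L)$ is irreducible. For every $r$, every model satisfying Assumptions 2.1–2.4, and every $d$,
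$$\hat A_{IJ}^{(d)}-A_{IJ}^{(d)}=O_p(m^{-1/2}+n^{-1/2}).$$

(b) Suppose $P$ has a relation of rank $s$. Then there is a model of rank at most $s$, with $w\equiv1$ and satisfying Assumptions 2.1–2.5, in which $A_{IJ}^{(d)}$ has no consistent estimator for some $d$. Its design is $P$, with item types extended by coordinates that do not affect the assignment.

(c) For unknown weights, the conclusion of (a) holds if $(P_1,\dots,P_L,h_2,\dots,h_L)$ is irreducible.

For $L\ge2$, positive propensities of finite rank fall under (b), since $P_1P_2-P_2P_1=0$ is a relation. The next theorem supplies designs for (a) and (c).

**Theorem 2.8** (Analytic designs). Let $F(a,b)=\pi(\Gamma(b)a)$, where $a\in\mathbb R^q$ and $\Gamma(b)\in\mathbb R^{\ell\times q}$ are bounded and have densities, and $\pi:\mathbb R^\ell\to\mathbb R^N$ is real analytic. Suppose that for some $z_0$ the functions $t\mapsto\pi_l(tz_0)$ are linearly independent over the polynomials. Then $F$ is irreducible. For $\ell=1$ the converse also holds.

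The sufficient condition remains valid if $\pi$ depends on further coordinates of $b$, given which $\Gamma$ has a density.

In particular, a binary treatment with such a single-index propensity is irreducible exactly when its link is not a rational function.

**Corollary 2.9.** Let $a=u$ and $(v^{(d)})_d$ be bounded with densities, and let the noise be i.i.d. across cells and independent of the types. DSNN attains the rate of Theorem 2.7(a) under each of the following rules.

(i) *Softmax on realized outcomes.* Here $\epsilon^{(d)}=f(d)\xi$, with known $f(d)\ne0$ and centered sub-Gaussian $\xi$. Each cell independently receives level $d$ with probability proportional to $\exp(\lambda Y_{ij}^{(d)})$, where $\lambda>0$.

(ii) *Ordered selection.* For thresholds $-\infty=t_0<t_1<\dots<t_L=\infty$, set $D_{ij}=d$ if $t_{d-1}<\langle u_i,g_j\rangle+\xi_{ij}\le t_d$. The item trait $g_j$ is bounded with a density. The vector $(\xi,\epsilon^{(1)},\dots,\epsilon^{(L)})$ is centered Gaussian, with unknown covariances $\operatorname{Cov}(\xi,\epsilon^{(d)})\ne0$.

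(iii) *Roy model.* Here $L=2$ and $D_{ij}=\arg\max_dY_{ij}^{(d)}$. The two noises are independent centered Gaussians with unknown positive variances.

The estimator is not told the selection rule or the noise distribution. Proofs are in Appendix B.

## 3. From MSNN to DSNN: Integration across Treatment Patterns

### 3.1 Determinantal anchors

Take $r=1$, $w\equiv1$ and two fully observed columns. Then
$$Y_{i1}v_2^{(D_{i2})}-Y_{i2}v_1^{(D_{i1})}=E_{i1}v_2^{(D_{i2})}-E_{i2}v_1^{(D_{i1})}.$$
With independent cells, the right side is centered. It is generally not centered within a fixed pattern $(D_{i1},D_{i2})$, so all patterns must be fitted together.

For general $r$, consider arrays $C=(C_0,\dots,C_r):\mathcal L^{r+1}\to\mathbb R^{r+1}$. For unknown weights, let $\mathcal C$ be the space of all such arrays. For known weights, require that $C_t(\mathbf d)$ not depend on $d_t$.

For a tuple of columns $T=(j_0,\dots,j_r)$, define the observable vector $\psi_i(T)\in\mathcal C$ by
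$$\langle C,\psi_i(T)\rangle=\sum_{t=0}^rC_t(D_{ij_0},\dots,D_{ij_r})\,Y_{ij_t}\qquad(C\in\mathcal C).$$
It satisfies $\|\psi_i(T)\|^2\le\sum_tY_{ij_t}^2$. Define also $\tilde C^T\in\mathcal C$ by
$$\tilde C^T_t(\mathbf d)=(-1)^t\det\big[v_{j_s}^{(d_s)}\big]_{s\ne t}\prod_{s=0}^rw_{j_s}(d_s).$$

**Lemma 3.1.** For every assignment and every row $i$,
$$\langle\tilde C^T,\psi_i(T)\rangle=\sum_{t=0}^r(-1)^tE_{ij_t}\det\big[w_{j_s}(D_{ij_s})\,v_{j_s}^{(D_{ij_s})}\big]_{s\ne t}.$$

*Proof.* The left side is the determinant of the matrix with rows $w_{j_t}(D_{ij_t})\,(Y_{ij_t},v_{j_t}^{(D_{ij_t})\top})$. Subtract from its first column the combination of the others with coefficients $u_i$, and expand. ∎

### 3.2 The estimator

Let $\mathbf 1=(1,\dots,1)\in\mathcal L^r$ and $\mathcal C^0=\{C\in\mathcal C:C_0(1,\mathbf 1)=0\}$. For anchor columns $S=(j_1,\dots,j_r)$, put $V_S=[v_{j_1}^{(1)},\dots,v_{j_r}^{(1)}]$ and $\Delta=\det V_S$. When $\Delta\ne0$, define
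$$C_j^*=\tilde C^{(j,S)}/\Delta,\qquad\gamma_j(d)=w_j(d)V_S^{-1}v_j^{(d)},\qquad\theta_i=V_S^\top u_i.$$
Cramer's rule gives $C_j^*(d,\mathbf 1)=(w_j(d),-\gamma_j(d))$. Also $A_{ij}^{(d)}=\langle\theta_i,\gamma_j(d)\rangle/w_j(d)$.

DSNN estimates $C_j^*$ and then $\theta_i$, using randomly drawn columns and rows as instruments. Let $Z_i(T)$ consist of $\psi_i(T)$ and the $L$ treatment indicators of row $i$ in the first column of $T$.

**Algorithm 1: DSNN**

1. Draw anchors $S\in[n]^r$, tuples $T_1,\dots,T_K\in[n]^{r+1}$ and rows $i_1,\dots,i_K$. All indices are independent and uniform.
2. For each column $j$, form
$$\hat M_{kj}=\frac1m\sum_iZ_i(T_k)\psi_i(j,S)^\top,\qquad Q_j(C)=\frac1K\sum_k\|\hat M_{kj}C\|^2+\frac{\|C\|^2}m.$$
Let $\hat C_j$ minimize $Q_j$ over $\mathcal C$ subject to $C_0(1,\mathbf 1)=1$. Write $\hat C_j(d,\mathbf 1)=(\hat w_j(d),-\hat\gamma_j(d))$.
3. Downweight weakly identified columns by computing
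$$\kappa_{jd}^2=\min\{Q_j(C):C\in\mathcal C^0,\ \|C(d,\mathbf 1)\|=1\},\qquad\hat p_{jd}=\frac1m\sum_i(1+|Y_{ij}|)\mathbf 1\{D_{ij}=d\},$$
$$\omega_j=\frac{\min\{1,\min_d\kappa_{jd}/\hat p_{jd}\}}{\|\hat C_j\|^2},\qquad z_{kj}=\omega_j\hat\gamma_j(D_{i_kj}).$$
4. For each row $i$, form $G_{ki}=\frac1n\sum_jz_{kj}\hat\gamma_j(D_{ij})^\top$, $H_i=\frac1K\sum_kG_{ki}^\top G_{ki}$ and $\tau_i^2=\lambda_{\min}(H_i)$. Set
$$\hat\theta_i=H_i^{-1}\frac1{Kn}\sum_{k,j}G_{ki}^\top z_{kj}\,\hat w_j(D_{ij})Y_{ij}.$$
5. Output $\hat A_{ij}^{(d)}=\langle\hat\theta_i,\hat\gamma_j(d)\rangle/\hat w_j(d)$, or $0$ if this is undefined.

We take $K\to\infty$ with $K=o(\min(m,n))$. Estimating all entries takes $O(Kmn)$ operations, and no biclique search is needed.

## 4. Theoretical results

### 4.1 Finite-sample bound and asymptotic normality

The first result makes no probabilistic assumption on the data.

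**Theorem 4.1** (Finite-sample error bound). Fix any data satisfying Assumption 2.1, any $K\ge1$, any $d$ and any $\alpha\in(0,1)$. Put
$$\rho=\Big(1+\frac{\|Y\|_F}{\sqrt{mn}}\Big)\frac{\|E\|}{\sqrt{mn}}+\frac1{\sqrt m}.$$
With probability at least $1-\alpha$ over $(I,J)$ and the draws of Algorithm 1,
$$\min\{1,|\hat A_{IJ}^{(d)}-A_{IJ}^{(d)}|\}\le\frac{c\rho}{\alpha\Delta^2}\Big(\frac1{\kappa_{Jd}}+\frac1{\tau_I}\Big).$$

The quantities $\kappa_{Jd}$ and $\tau_I$ are computed from the data, so the strength of identification can be inspected entry by entry.

For inference on $A_{IJ}^{(d)}$, put $\hat\beta=\hat\gamma_J(d)/\hat w_J(d)$ and
$$\hat\ell_j=\hat\beta^\top H_I^{-1}\frac1K\sum_kG_{kI}^\top z_{kj},\qquad\hat E_{Ij}=\hat w_j(D_{Ij})Y_{Ij}-\langle\hat\theta_I,\hat\gamma_j(D_{Ij})\rangle.$$

**Theorem 4.2** (Asymptotic normality). In the setting of Theorem 2.7(a) or (c), let Assumption 2.5 hold with $\operatorname{Var}(E_{ij}\mid a_i,b_j)\ge B^{-2}$. If $n=o(m)$, then
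$$\frac{n\,(\hat A_{IJ}^{(d)}-A_{IJ}^{(d)})}{\big(\sum_j\hat\ell_j^{\,2}\hat E_{Ij}^2\big)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

The condition $n=o(m)$ can always be met by discarding columns, at an arbitrarily slowly growing cost in rate.

### 4.2 Sample efficiency for data-scarce levels

Let $L\ge3$. We make level $L$ scarce by moving part of its mass to level $1$:
$$P^{[p]}=(P_1+(1-p)P_L,\ P_2,\dots,P_{L-1},\ pP_L),\qquad p=p_{m,n}\in(0,1/2].$$
Call $P_2$ *complete* if the only bounded $x$ with $\mathbb E_a[x(a)P_2(a,b)]=0$ for a.e. $b$ is $x=0$.

For example, add to the softmax rule of Corollary 2.9 bounded item intercepts that have a joint density with the factors. By analyticity, the orthogonality extends to all slopes and intercepts. Scaling them up shows that $x$ is orthogonal to the indicator of every half-space, so $x=0$.

**Theorem 4.3** (Upper bound). Let the weights be known, $P$ irreducible and $P_2$ complete. Let Assumptions 2.1, 2.2 and 2.5 hold with propensities $P^{[p]}$, where the noise law may vary with $p$. Then
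$$\min\{1,|\hat A_{IJ}^{(L)}-A_{IJ}^{(L)}|\}=O_p\Big(\frac1{p\sqrt m}+\frac1{\sqrt n}\Big).$$
The other levels keep the rate $m^{-1/2}+n^{-1/2}$.

**Theorem 4.4** (Lower bound). Fix any design, the types and a target $(i,j,d)$. Put $s_k=P_d(a_k,b_j)$ and $s_k'=\sum_{d'\in\mathcal L\setminus\{d\}}P_{d'}(a_k,b_j)$. Assume $s_k\le Bs'_k$, and let $N=\sum_{k=1}^ms_k^2/s_k'$, with $0/0=0$.

Consider the models with these propensities, independent cells, $w\equiv1$, centered $E$, and factors within distance $1$ of the given ones. Given $D$, their noise is Gaussian with variance $1$ and mean in $[-B,B]$.

(a) Every estimator has, in one of these models and with probability at least $1/4$, error at least
$$\frac1{2B^2}\max\Big\{\frac{\|u_i\|^2}{\sqrt{1+N}},\ \frac{\|v_j^{(d)}\|^2}{\sqrt n}\Big\}.$$

(b) Every estimator that ignores the outcomes of column $j$ at levels other than $d$ has, in one of these models and with probability at least $1/2$, error at least $\|u_i\|^2/(2B^2)$.

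**Remark.** For level $L$ of $P^{[p]}$ we have $N\le2mp^2$, so Theorem 4.3 has the optimal local rate. A column contains about $mp$ observations at that level, but under selection on noise they are worth only $mp^2$. Part (b) applies to SNN and to MSNN with given weights, at every sample size.

## 5. Conclusions and Future work

Shared row factors allow entry-wise causal inference under selection on realized outcomes. With known weights, irreducibility of the design is the exact condition for this to hold at all ranks.

The results have limits. For unknown weights our condition is only sufficient, and it excludes $h\equiv0$, where the known-weights version should be used. We do not cover Roy selection among three or more independent shocks, and we do not bound all entries simultaneously. The dimension of $\mathcal C$ grows exponentially in $r$, and $\kappa_{jd}$ can be small for nearly reducible designs. We report no experiments. The boundary at each fixed rank and the efficient variance remain open.

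## Appendix A. Related Works

Sharing factors across treatments comes from Agarwal et al. (2020), and mixed anchors come from Luo and Zhang (2026). Both assume selection on latent factors. The informative-missingness theory of Chen et al. (2026) likewise takes the noise to be independent of the mask. Sportisse et al. (2020) and Jin et al. (2022) allow missingness to depend on realized values by modeling the mechanism. Chatterjee (2020) characterizes by a limiting kernel the masks that permit completion at every rank. Theorem 2.7 answers a question of that form for endogenous treatments.

Several ingredients come from econometrics. Our examples are latent-factor versions of the models of Roy (1951) and Heckman (1979). A single shock common to all levels is a mean analogue of the rank invariance used by Chernozhukov and Hansen (2005). Identification through a nonlinear first stage is studied with *observed* covariates by Escanciano et al. (2016) and by Gao and Wang (2023), whose idea is the closest to ours. Bai and Ng (2010) use latent common components as instruments for a fixed regression coefficient.

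Lemma 3.1 is a form of quasi-differencing (Holtz-Eakin et al., 1988). Lemieux (1998) and Gibbons et al. (2005) apply that technique to sector-specific returns to a scalar ability, without selection on the current shock. We know of no earlier entry-wise guarantee that allows such selection without an instrument or a selection model.

The replacement argument in Lemma B.4 follows the graph counting lemma (Lovász, 2012). The use of lowest-order Taylor terms in Appendix B.3 follows de Boor and Ron (1990).

## Appendix B. Proofs

### B.1 Proof of the finite-sample bound

**Lemma B.1.** For $X\in\mathbb R^{m\times n}$, $x\in\mathbb R^m$ and an independent uniform column $j$,
$$\mathbb E_j\Big(\frac1m\sum_iX_{ij}x_i\Big)^2\le\frac{\|X\|^2}{mn}\cdot\frac{\|x\|^2}m.$$
The transposed statement holds for a uniform row.

*Proof.* The left side equals $\|X^\top x\|^2/(m^2n)$. ∎

**Proof of Theorem 4.1.** Expectations are over the draws and $(I,J)$. The bound is vacuous when $\Delta=0$, and expressions involving $C_j^*$ are restricted to $\Delta\ne0$.

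*Column step.* Put $e_j=Q_j(C_j^*)^{1/2}$ and $j_0=J$. By Lemma 3.1, $\hat M_{kJ}\tilde C^{(J,S)}$ is a sum of $r+1$ terms $\frac1m\sum_iE_{ij_t}x_i$. Here $x_i$ is $Z_i(T_k)$ times a bounded scalar, and it does not depend on the draw $j_t$. Also $\mathbb E\frac1m\sum_i\|Z_i(T_k)\|^2\le1+(r+1)\|Y\|_F^2/(mn)$. Lemma B.1 and $\|\tilde C^{(J,S)}\|\le c$ give
$$\mathbb E[\Delta^2e_J^2]\le c\rho^2.\tag{1}$$

The array $\hat C_j$ minimizes a quadratic form over an affine space containing $C_j^*$. Therefore $Q_j(\hat C_j)+Q_j(\hat C_j-C_j^*)=e_j^2$, and
$$\|\hat C_j(d,\mathbf 1)-C_j^*(d,\mathbf 1)\|\le e_j/\kappa_{jd},\qquad\|\hat C_j\|^2\le me_j^2.\tag{2}$$

*Row step.* We have $\hat\theta_i-\theta_i=H_i^{-1}\frac1K\sum_kG_{ki}^\top R_{ki}$, where
$$R_{ki}=\frac1n\sum_jz_{kj}\big(\hat w_j(D_{ij})Y_{ij}-\langle\theta_i,\hat\gamma_j(D_{ij})\rangle\big).$$
Thus $\|\hat\theta_i-\theta_i\|\le R_i/\tau_i$ with $R_i^2=\frac1K\sum_k\|R_{ki}\|^2$. Without hats, the bracket equals $E_{ij}$. Since $\|\hat C_j\|\ge1$, we have $\|z_{kj}\|\le\min\{1,\min_d\kappa_{jd}/\hat p_{jd}\}$. By (2),
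$$\Big\|R_{ki}-\frac1n\sum_jz_{kj}E_{ij}\Big\|\le e_i':=\frac cn\sum_je_j\sum_d\frac{(1+|Y_{ij}|)\mathbf 1\{D_{ij}=d\}}{\hat p_{jd}}.\tag{3}$$
The definition of $\hat p_{jd}$ gives $\frac1m\sum_ie'_i\le\frac cn\sum_je_j$. The $z_{kj}$ do not depend on the draw $I$. Hence Lemma B.1 and (1) yield
$$\mathbb E[|\Delta|R_I]\le c\rho.\tag{4}$$

*Combination.* Dropping indices,
$$\hat w(\hat A-A)=\langle\hat\theta-\theta,\hat\gamma\rangle+\langle\theta,\hat\gamma-\gamma\rangle-(\hat w-w)A.$$
If $e_J/\kappa_{Jd}\le1/(2B)$, then $|\hat w|\ge1/(2B)$ and $\|\hat\gamma\|\le c/|\Delta|$. This gives
$$\min\{1,|\hat A_{IJ}^{(d)}-A_{IJ}^{(d)}|\}\le c\Big(\frac{e_J}{\kappa_{Jd}}+\frac{R_I}{|\Delta|\tau_I}\Big),\tag{5}$$
which is trivial in the opposite case. Apply Markov's inequality to (1) and (4), and use $|\Delta|\le B^r$. ∎

### B.2 Proof of identification

Let $F=P$ for known weights, and $F=(P_1,\dots,P_L,h_2,\dots,h_L)$ otherwise. Any fixed number of drawn indices are distinct with probability tending to one, and their types are then independent. Assumption 2.2 therefore gives $1/\Delta=O_p(1)$. Also $\|E\|_F\le\sqrt{\min(m,n)}\,\|E\|$, so $\|Y\|_F=O_p(\sqrt{mn})$ and $\rho=O_p(m^{-1/2}+n^{-1/2})$. It remains to bound $\kappa_{Jd}$ and $\tau_I$ from below.

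**Lemma B.2.** Let $F$ be irreducible, and let $X$ be a finite-dimensional space of bounded functions of $a$. For a.e. $(b_0,\dots,b_r)$, an identity $\sum_{\mathbf l}x_{\mathbf l}\prod_tF_{l_t}(\cdot,b_t)=0$ with $x_{\mathbf l}\in X$ forces every $x_{\mathbf l}=0$.

*Proof.* Let $x=(x_k)$ be a basis of $X$. The Gram matrix of the functions $x_kF_l(\cdot,b)$ is measurable in $b$. Where it is singular, choose a unit null vector $(y_l(b))_l$ measurably, and put $y=0$ elsewhere. A singular set of positive measure would give a relation. This proves the claim for one factor. Replace $X$ by the span of the products obtained so far, and use induction and Fubini's theorem. ∎

For $\mathbf b=(b_0,\dots,b_r)$, put $g_C(\mathbf d)=\sum_tC_t(\mathbf d)v^{(d_t)}(b_t)$. Define $\bar\psi_{\mathbf b}(a)\in\mathcal C$ by
$$\langle C,\bar\psi_{\mathbf b}(a)\rangle=\sum_{\mathbf d}\langle u(a),g_C(\mathbf d)\rangle\prod_tP_{d_t}(a,b_t)+\sum_{t,\mathbf d}C_t(\mathbf d)\,h_{d_t}(a,b_t)\prod_{s\ne t}P_{d_s}(a,b_s),\tag{6}$$
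omitting the second sum for known weights. Let $\bar Z_{\mathbf b}$ consist of $\bar\psi_{\mathbf b}$ and $P(\cdot,b_0)$.

**Lemma B.3.** If $F$ is irreducible, then for a.e. $\mathbf b$ the only $C\in\mathcal C^0$ with $\langle C,\bar\psi_{\mathbf b}\rangle=0$ a.e. is $C=0$.

*Proof.* For unknown weights, substitute $h_1=-\sum_{d\ge2}w(b,d)h_d$ in (6). Apply Lemma B.2 with $X=\operatorname{span}(1,u_1,\dots,u_r)$.

The products containing no $h$ give $\langle u,g_C(\mathbf d)\rangle=0$ a.e., so $g_C\equiv0$. The products containing one $h$ show that $C_t(\mathbf d)/w(b_t,d_t)$ does not depend on $d_t$. For known weights, the latter holds by the definition of $\mathcal C$.

Almost surely, any $r$ of the vectors $v^{(d_t)}(b_t)$ are independent. So $g_C\equiv0$ gives $C(\mathbf d)=\lambda(\mathbf d)\tilde C(\mathbf d)$, where $\tilde C$ is the cofactor array of $\mathbf b$ and has no zero coordinate. Since $\tilde C_t/w(b_t,d_t)$ also does not depend on $d_t$, neither does $\lambda$. This holds for every $t$, so $\lambda$ is constant. Finally, $C_0(1,\mathbf 1)=0$ forces $\lambda=0$. ∎

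**Lemma B.4.** Under Assumptions 2.1–2.4, $Q_J-\bar Q_{\mathbf b}\to0$ in probability as quadratic forms. Here $\mathbf b$ lists the types of $(J,S)$, and
$$\bar Q_{\mathbf b}(C)=\mathbb E_{\mathbf b'}\big\|\mathbb E_a[\bar Z_{\mathbf b'}(a)\langle C,\bar\psi_{\mathbf b}(a)\rangle]\big\|^2.$$
If $F$ is irreducible, then $\bar Q_{\mathbf b}$ is positive definite on $\mathcal C^0$ for a.e. $\mathbf b$.

*Proof.* Up to a constant, each entry of $\hat M_{kJ}$ has the form $\frac1m\sum_i\prod_tX^t_{i,l_t}$, with independent uniform columns $l_t$. At most two of the matrices $X^t$ contain outcomes. These equal $Y$ for known weights, and $[Y_{ij}\mathbf 1\{D_{ij}=d\}]$ otherwise. The rest are treatment indicator matrices.

Entrywise multiplication by $A^{(d)}$ increases an operator norm by a factor of at most $rB^2$. By Assumptions 2.3 and 2.4, each $X^t$ is therefore within $o_p(\sqrt{mn})$ of the corresponding bounded kernel matrix. Replace the factors by their kernels one at a time, beginning with those containing outcomes. By Lemma B.1, each replacement has mean square $o_p(1)(1+\|Y\|_F^2/(mn))=o_p(1)$ over the draws.

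We are left with $\frac1m\sum_i\bar Z_{b_{T_k}}(a_i)\bar\psi_{\mathbf b}(a_i)^\top$, where $b_{T_k}$ lists the types of $T_k$. Its terms are bounded. Chebyshev's inequality for the averages over $i$ and then over $k$ proves the convergence.

Now suppose $\bar Q_{\mathbf b}(C)=0$. Then $x=\langle C,\bar\psi_{\mathbf b}\rangle$ is orthogonal to the coordinates of $\bar\psi_{\mathbf b'}$ for a.e. $\mathbf b'$. By continuity, this extends to the support of the law of $\bar\psi_{\mathbf b'}$ in $L^2$. That space is separable, so $\bar\psi_{\mathbf b}$ lies in the support for a.e. $\mathbf b$. Thus $x$ is orthogonal to itself, and Lemma B.3 applies. ∎

**Lemma B.5.** Let Assumptions 2.1, 2.2 and 2.4 hold, and put $\bar v(a,b)=\sum_dP_d(a,b)w(b,d)v^{(d)}(b)$. Suppose that

(i) $\mathbb E_b[\bar v\bar v^\top]$ is nonsingular for a.e. $a$;

(ii) $1/\omega_J=O_p(1)$;

(iii) $\sum_dP_d(a_I,b_J)(\hat\gamma_J(d)-\gamma_J(d))=o_p(1)$.

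Then $1/\tau_I=O_p(1)$.

*Proof.* Put $\tilde\gamma_j(a)=\sum_dP_d(a,b_j)\hat\gamma_j(d)$ and $\tilde G(a',a)=\frac1n\sum_j\omega_j\tilde\gamma_j(a')\tilde\gamma_j(a)^\top$. The matrices $\omega_j\hat\gamma_j(d)\hat\gamma_j(d')^\top$ have norm at most $1$ and do not depend on the draws $I,i_k$. Two applications of Lemma B.1 give
$$\frac1K\sum_k\|G_{kI}-\tilde G(a_{i_k},a_I)\|^2=o_p(1).\tag{7}$$

Fix $\alpha>0$. For suitable positive constants $t,\omega_0,\zeta$, each of the following three events has probability at least $1-\alpha-o(1)$.

First, the vectors $\bar\gamma_j=V_S^{-1}\bar v(a_I,b_j)$ satisfy $\lambda_{\min}(\frac1n\sum_j\bar\gamma_j\bar\gamma_j^\top)\ge t$ and $\max_j\|\bar\gamma_j\|\le1/t$. This follows from (i) and the law of large numbers.

Second, all but a fraction $t^3/2$ of the columns satisfy $\omega_j\ge\omega_0$ and $\|\tilde\gamma_j(a_I)-\bar\gamma_j\|^2\le t/8$. This follows from (ii), (iii) and Markov's inequality. Keeping only these columns, the first two events give
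$$\lambda_{\min}\tilde G(a_I,a_I)\ge\omega_0(t/4-t/8)=:3\eta.$$

Third, at least $2\zeta K$ indices $k$ satisfy $\frac1n\sum_j\|P(a_{i_k},b_j)-P(a_I,b_j)\|_1\le\eta$. Indeed, $P(a_I,\cdot)$ lies almost surely in the support of its law in $L^1$. Its $\eta/2$-neighborhood therefore has positive mass, and the law of large numbers applies.

For these $k$ we have $\|\tilde G(a_{i_k},a_I)-\tilde G(a_I,a_I)\|\le\eta$. By (7), with probability at least $1-3\alpha-o(1)$, at least $\zeta K$ of the $G_{kI}$ have least singular value at least $\eta$. Then $\tau_I^2\ge\zeta\eta^2$. ∎

**Proof of Theorem 2.7(a) and (c).** Lemma B.4 gives $1/\kappa_{Jd}=O_p(1)$. Since $Q_J(\hat C_J-C_J^*)\le e_J^2=o_p(1)$, it also gives $\hat C_J-C_J^*=o_p(1)$. Together with $\hat p_{Jd}=O_p(1)$, this proves (ii) and (iii).

If (i) failed, choose a measurable unit null vector $x(a)$ on the set where it fails, and put $x=0$ elsewhere. Then $\sum_dP_d\langle x(a),w(b,d)v^{(d)}(b)\rangle=0$. The first coefficient is not a.e. zero by Assumption 2.2, which contradicts irreducibility. Lemma B.5 and Theorem 4.1 finish the proof. ∎

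**Proof of Theorem 2.7(b).** Take a relation $\sum_dP_d\langle x,y_d\rangle=0$. After reducing its dimension, the coordinates of $x$ are linearly independent. Add to each item type an independent fair sign $\sigma_j$ and independent vectors $g_j^{(d)}$ uniform on the unit ball. Draw the $D_{ij}$ independently from $P$, and draw independent standard Gaussians $\xi_{ij}$. Set
$$u_i=x(a_i),\qquad v_j^{(d)}=g_j^{(d)}+\sigma_jy_d(b_j),\qquad\epsilon_{ij}^{(d)}=\xi_{ij}-\sigma_j\langle x(a_i),y_{D_{ij}}(b_j)\rangle.$$
The relation says that $E_{ij}$ is centered given the types, so all the assumptions hold.

Observed outcomes equal $\langle u_i,g_j^{(D_{ij})}\rangle+\xi_{ij}$, and thus carry no information on the signs. For some $d$ and $\eta>0$, we have $|\langle x(a_I),y_d(b_J)\rangle|\ge\eta$ with probability at least $\eta$. Every estimator then errs by at least $\eta$ with probability at least $\eta/2$. ∎

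### B.3 Proofs for analytic designs

**Proof of Theorem 2.8.** *Step 1.* Let $X$ be a finite-dimensional space of analytic functions on $\mathbb R^q$. We claim that for Lebesgue-a.e. $\Gamma$, the map $(x_l)\mapsto\sum_lx_l(a)\pi_l(\Gamma a)$ is injective on $X^N$. Its Gram determinant over the unit ball is analytic in $\Gamma$, so one such $\Gamma$ suffices.

Filter $X$ by order of vanishing at $0$. This gives a basis $(x_k)$ whose lowest-order homogeneous Taylor terms $p_k$, of degrees $n_k$, are linearly independent. We have $t^{n_k}x_k(a/t)\to p_k(a)$ as $t\to\infty$.

Suppose injectivity fails for all the maps $\Gamma a=ta_1z_0$ with $t>0$, where $a_1$ is the first coordinate of $a$. Then there are unit vectors $y(t)$ with
$$\sum_{k,l}y_{kl}(t)\,t^{n_k}x_k(a/t)\,\pi_l(a_1z_0)=0\quad\text{for all }a.$$
Along a convergent subsequence we obtain $\sum_lg_l(a)\pi_l(a_1z_0)=0$, with polynomials $g_l$ not all zero. Fixing the other coordinates generically contradicts the hypothesis.

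*Step 2.* By Step 1, induction and Fubini's theorem, for each $k$ and a.e. $(b_1,\dots,b_k)$ the products $\prod_tF_{l_t}(\cdot,b_t)$ are linearly independent. If the link varies with $b$, condition on it first. The products are analytic. Hence every nonzero multilinear form in $F(a,b_1),\dots,F(a,b_k)$ is nonzero for a.e. $a$.

*Step 3.* Suppose $x(a)^\top W(b)F(a,b)=0$ a.e., where $W=[y_1,\dots,y_N]$. Let $\mathcal V$ be the smallest subspace containing the range of $W(b)$ for a.e. $b$. We may assume $k=\dim\mathcal V\ge1$.

By minimality, with positive probability some column of $W(b)$ lies outside any given proper subspace of $\mathcal V$. So, with positive probability, one can select a column from each of $W(b_1),\dots,W(b_k)$ to form a basis of $\mathcal V$. Fix such a tuple for which Step 2 holds and the assumed identity holds for a.e. $a$.

The determinant in $\mathcal V$ of the vectors $W(b_t)F(a,b_t)$ is a nonzero multilinear form. These vectors therefore span $\mathcal V$ for a.e. $a$. Thus $x(a)\perp\mathcal V$, all coefficients vanish, and there is no relation.

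Conversely, let $\ell=1$. A dependence $\sum_lg_l\pi_l=0$ over the polynomials gives a relation, because each kernel $g_l(\Gamma(b)a)$ has finite rank. ∎

**Proof of Corollary 2.9.** In each case the propensities are bounded away from zero, which gives the moment condition in Assumption 2.5.

(i) The weights $f(1)/f(d)$ center $E$. The link is $\pi_d(z)=\mathbb E\,\mathrm{softmax}_d(\lambda z+\lambda f\xi)$. The integrand is holomorphic and bounded by $2$ when $\max_d|\lambda\operatorname{Im}z_d|<1$, so $\pi$ is analytic.

Since $\xi$ has all exponential moments, $\pi_d(z)$ is within constant factors of $\mathrm{softmax}_d(\lambda z)$. For $z_0=(1,\dots,L)$, this gives $\pi_d(tz_0)\asymp e^{-\lambda t(L-d)}$ as $t\to\infty$. Distinct exponential rates imply independence over the polynomials.

(ii) Normalize $\operatorname{Var}\xi=1$ and let $f(d)=\operatorname{Cov}(\xi,\epsilon^{(d)})$. Write $z=\langle u,g\rangle$, and let $\Phi_d$ and $\varphi_d$ be the normal distribution function and density at $t_d-z$. Then
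$$P_d=\Phi_d-\Phi_{d-1},\qquad h_d=f(d)(\varphi_{d-1}-\varphi_d).$$
So the weights $f(1)/f(d)$ center $E$. Moreover $F$ is an invertible linear image of the functions $1,\Phi_d,\varphi_d$ with $1\le d<L$.

Suppose $p_0+\sum_d(p_d\Phi_d+\tilde p_d\varphi_d)=0$ with polynomial coefficients. A sufficiently high derivative of the $d$-th bracket is a polynomial times $\varphi_d$. The functions $e^{t_dz}$ are independent over the polynomials, so each of these derivatives vanishes. Each bracket is thus a polynomial tending to $0$ as $z\to\infty$, hence zero. Letting $z\to-\infty$ gives $p_d=0$, and then $\tilde p_d=p_0=0$.

(iii) This is (ii) with $g=v^{(2)}-v^{(1)}$, $\xi=\epsilon^{(2)}-\epsilon^{(1)}$ and $t_1=0$. ∎

### B.4 Proof of asymptotic normality

Let $\Omega$ be the event that $J,j_1,\dots,j_r$ are distinct and occur in no $T_k$. Then $\mathbb P(\Omega^c)\le cK/n$. Let $M_k$ be the expectation of $\hat M_{kJ}$ given the item types and the draws. Under Assumption 2.5, the rows are conditionally i.i.d. On $\Omega$, Lemma 3.1 and the independence of cells give $M_k\tilde C^{(J,S)}=0$. Consequently
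$$\mathbb E[\|\hat M_{kJ}-M_k\|^2\mathbf 1_\Omega]\le c/m,\qquad\mathbb E[\Delta^2e_J^2\mathbf 1_\Omega]\le c/m.\tag{8}$$

**Proof of Theorem 4.2.** Use (8) on $\Omega$, and use (1) with the Cauchy–Schwarz inequality on $\Omega^c$. This gives
$$\frac1n\sum_je_j=O_p\big(m^{-1/2}+\rho\sqrt{K/n}\big)=o_p(n^{-1/2}).$$
Put $\beta=V_S^{-1}v_J^{(d)}$. By (2) and (3), both $\hat\beta-\beta$ and $e_I'$ are $o_p(n^{-1/2})$. Since $\|G_{kI}\|\le1$ and $1/\tau_I=O_p(1)$,
$$\hat A_{IJ}^{(d)}-A_{IJ}^{(d)}=\frac1n\sum_j\hat\ell_jE_{Ij}+o_p(n^{-1/2}).\tag{9}$$

We next remove the dependence of $\hat\ell_j$ on the cells of row $I$. By Lemma B.4 and the law of large numbers for $\hat p_{Jd}$, we have $\omega_J-\omega_J^\circ=o_p(1)$. Here $\omega_j^\circ$ depends only on the types of $(j,S)$, and $\omega_j^\circ\|C_j^*\|^2\le1$.

Define $z_{kj}^\circ$ and $G_k^\circ$ by replacing $(\omega_j,\hat\gamma_j)$ with $(\omega_j^\circ,\gamma_j)$ in $z_{kj}$ and $\tilde G(a_{i_k},a_I)$. Bounded convergence and (7) give
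$$\frac1{Kn}\sum_{k,j}\|z_{kj}-z_{kj}^\circ\|^2=o_p(1),\qquad\frac1K\sum_k\|G_{kI}-G_k^\circ\|^2=o_p(1).$$
Define $\ell_j$ like $\hat\ell_j$, using $\beta$, $G_k^\circ$ and $z_{kj}^\circ$.

The differences $z_{kj}-z_{kj}^\circ$ do not depend on the draw $I$. By Lemma B.1, replacing $z$ with $z^\circ$ in (9) costs $o_p(n^{-1/2})$. The same lemma gives $\frac1K\sum_k\|\frac1n\sum_jz_{kj}^\circ E_{Ij}\|^2=O_p(1/n)$, so replacing $\hat\beta$, $G_{kI}$ and $H_I$ is negligible too. Thus (9) holds with $\ell_j$ in place of $\hat\ell_j$.

We have $\max_j|\ell_j|=O_p(1)$. Also $\frac1n\sum_jz_{kj}^\circ\gamma_j(D_{Ij})^\top=G_{kI}+o_p(1)$ uniformly in $k$, and so
$$\frac1n\sum_j\ell_j\gamma_j(D_{Ij})=\beta+o_p(1).$$
Since $1/\|\beta\|$ and $\max_{j,d}\|\gamma_j(d)\|$ are $O_p(1)$, the average $\frac1n\sum_j\ell_j^2$ is bounded away from zero in probability.

With probability tending to one, $I\notin\{i_1,\dots,i_K\}$. Condition on the types, the draws and all cells outside row $I$. The $\ell_j$ are then fixed. The $E_{Ij}$ are independent and centered, with variances at least $B^{-2}$ and bounded fourth moments. The Berry–Esseen theorem and Chebyshev's inequality give
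$$\sum_j\ell_jE_{Ij}\Big/\Big(\sum_j\ell_j^2E_{Ij}^2\Big)^{1/2}\xrightarrow{d}\mathcal N(0,1).$$

Finally, $\omega_j\|\hat C_j\|^2\le1$ implies $|\hat\ell_j\hat E_{Ij}|\le O_p(1)(1+|Y_{Ij}|)$ uniformly in $j$. At an independent uniform column $j$, we have $\hat\ell_j\hat E_{Ij}-\ell_jE_{Ij}=o_p(1)$. The fourth-moment bound then gives $\frac1n\sum_j(\hat\ell_j\hat E_{Ij}-\ell_jE_{Ij})^2=o_p(1)$, which justifies the estimated denominator. ∎

### B.5 Proofs of sample efficiency

**Proof of Theorem 4.3.** By passing to subsequences, assume $p\to p_\infty$. Then Assumption 2.4 holds with design $P^{[p_\infty]}$. Write $p_L=p$ and $p_d=1$ for $d<L$.

By (8), $e_J=O_p(m^{-1/2})$. Also by (8), the ridge term in $Q_J$ absorbs the sampling error of $\hat M_{kJ}$. So, uniformly in $C$,
$$\frac1K\sum_k\|M_kC\|^2\le O_p(1)\,Q_J(C).\tag{10}$$

Let $(b_0,\dots,b_r)$ be the types of $(J,S)$, and let $b_k'$ be the type of the first column of $T_k$. On $\Omega$, one coordinate of $M_kC$ is $\mathbb E_a[P_2(a,b'_k)x_C(a)]$, where
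$$x_C=\sum_{\mathbf d}\langle u,g_C(\mathbf d)\rangle\prod_tP_{d_t}^{[p]}(\cdot,b_t).$$
This function lies in the span of the $u_l\prod_tP_{d_t}(\cdot,b_t)$, a finite-dimensional space that does not depend on $p$. Completeness and the law of large numbers over $k$ bound $\|x_C\|_{L^2}^2$ by $O_p(1)$ times the left side of (10).

The spanning functions are independent by Lemma B.2. The family $(P_1+(1-p)P_L,P_2,\dots,P_L)$ is a linear image of $P$ with uniformly bounded inverse. It follows that $p_d\|g_C(d,\mathbf 1)\|\le O_p(1)\|x_C\|_{L^2}$.

For $C\in\mathcal C^0$ we have $C_0(d,\mathbf 1)=0$, because the weights are known. Hence $g_C(d,\mathbf 1)=V_S\,(C_t(d,\mathbf 1))_{t\ge1}$. Combining these bounds gives
$$p_d/\kappa_{Jd}=O_p(1).$$

Assumption 2.5 gives $\hat p_{Jd}=O_p(p_d)$. By (2), $\|\hat C_J\|=O_p(1)$ and $p_d\|\hat\gamma_J(d)-\gamma_J(d)\|=O_p(m^{-1/2})$. This proves (ii) and (iii) of Lemma B.5 for $P^{[p_\infty]}$. A failure of (i) would give a relation for $P$ in which $P_1$ has the nonzero coefficient $\langle x,v^{(1)}\rangle$. Hence $1/\tau_I=O_p(1)$, and (4) and (5) finish the proof. ∎

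**Proof of Theorem 4.4.** In the baseline model, the noise is standard Gaussian and independent of $D$.

For an alternative, replace $v_j^{(d)}$ by $v_j^{(d)}+y$, where $\|y\|\le1/B$. In cell $(k,j)$, give the noise mean $-\langle u_k,y\rangle$ when $D_{kj}=d$, and mean $s_k\langle u_k,y\rangle/s'_k$ at the other observed levels. The pooled noise remains centered. The only observations whose law changes are those of column $j$ at levels other than $d$. Taking $y=u_i/B^2$ proves (b).

The Kullback–Leibler divergence between the two laws of the full data is
$$\frac12\sum_k\frac{s_k^2}{s_k'}\langle u_k,y\rangle^2\le\frac12B^2\|y\|^2N.$$
For $y=u_i/(B^2\sqrt{1+N})$ it is at most $1/2$, and the target moves by $\|u_i\|^2/(B^2\sqrt{1+N})$.

For a second alternative, keep the baseline noise and replace $u_i$ by $u_i+v_j^{(d)}/(B^2\sqrt n)$. The divergence is again at most $1/2$, and the target moves by $\|v_j^{(d)}\|^2/(B^2\sqrt n)$.

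In each pair, Pinsker's inequality bounds the total variation distance by $1/2$. So in one model of the pair, any estimator errs by at least half the separation with probability at least $1/4$. This proves (a). ∎
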